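\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\bar F}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Limit Order Books from Price Priority -- The Mean-field Limit of a Dynamic Bertrand Game with Few Erratic Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the frontier and the shape of a sell-side limit order book (LOB) from an infinite horizon Bertrand game among $N$ sellers with price priority. The sellers have privately known linear waiting costs, receive one share and requote in each round, and observe all past quotes and trades. Ties are broken at random. Market order sizes are i.i.d., insensitive to price and unbounded, with a bounded non-increasing density. Each seller is erratic, that is, quotes at random, with a probability $\eta_N\to0$. We prove that if $N\eta_N\to\infty$, then in \emph{every} Nash equilibrium the book in any given round is asymptotically within $O(\sqrt h)$ of one explicit curve, in volume-weighted mean, where $h$ is the tick size. The curve is a tail expectation of the shadow price of a mean-field control problem, and its frontier is a derivative of the value function. No fixed number of erratic sellers suffices: for every bound on $N\eta_N$ we exhibit markets with collusive $\varepsilon_N$-equilibria, where $\varepsilon_N\to0$.
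\end{abstract}

\noindent{\bf Keywords.} Limit order book, Bertrand games, price priority, mean-field control, closed-loop Nash equilibria, collusion.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A16, 91A15, 91G15, 93E20.

\section{Introduction}

In an order-driven market, the cost of a trade is set by the frontier and the shape of the limit order book (LOB). Both result from competition among liquidity providers, who weigh a better price against a longer wait. A basic question is whether this competition determines the book, and if so, how the book can be computed.

Ro\c su \cite{Rosu} constructed Markov equilibria for traders who have one share each and a common waiting cost, allowing for multi-unit market orders. Foucault, Kadan and Kandel \cite{FKK} treated two levels of patience, with unit orders that cannot be revised. Building on \cite{Rosu}, Ma, Wang and Zhang \cite{MWZ} expressed the density of the book through a postulated expected utility function. Ma and Noh \cite{MN} then proposed that this function should come from a mean-field control problem, arising as the limit of a Bertrand game among many sellers. They carried out the limit in a static linear example with smooth demand functions, and formulated the dynamic problem by analogy. Other dynamic models start from a continuum of traders \cite{GN,4L}, or build approximate equilibria from the limiting game \cite{LF}. Finite games in price schedules are studied in a single period in \cite{BMR,BF}.

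In this paper we establish the passage envisaged in \cite{MN}, from a finite dynamic game to a control problem and then to the book, in a discrete time model where orders are executed by price priority. Demand for each seller and her waiting time are thus outcomes of the game. Sellers receive one share per round and have private linear waiting costs, with an arbitrary distribution on $(0,1]$. Ties are broken at random. Market orders have i.i.d.\ sizes $NZ_t$, insensitive to price, where $Z_t$ is unbounded and has a bounded non-increasing density. Each seller is \emph{erratic}, and quotes at random, with probability $\eta_N\to0$.

Our main result, Theorem \ref{main}, says that if $N\eta_N\to\infty$, however slowly, then all Nash equilibria produce the same book as $N\to\infty$, up to a mean error of order $\sqrt h$ in the tick size $h$. The share at depth $N\alpha$ is offered at the discount
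\begin{equation}\label{intro}
D(\alpha)=\E\Big[\int_0^1\one_{\{Z<Y(s)\}}\,\psi_s\big(Y(s)-Z\big)\,ds\,\Big|\,Z>\alpha\Big]
\end{equation}
from a reference price. Here $Y(s)$, the liquidity with waiting cost above $s$, follows a reflected random walk, and $\psi_s$ is an expected discounted hitting time of that walk. The equilibria need not be Markov, symmetric or pure. The control problem we find differs from that of \cite{MN}, and the frontier is a \emph{derivative} of its value function. Theorem \ref{sharp} shows that the conclusion, which also covers approximate equilibria, can fail for those when $N\eta_N$ is bounded. We know of no earlier result that identifies the shape of a dynamic LOB across all equilibria of a large finite game.

There are two obstacles. First, every quote is public, so one seller can trigger a price war however large $N$ is. The closed-loop convergence theorems of \cite{Lacker,LL} rest on continuous coefficients and on noise in every player's state, and we have neither. We show instead that every finite sequence of quotes is tried by many erratic sellers, including the sequence that turns out to be optimal for a price taker. Second, the limiting game is not a Walrasian market. A seller cannot choose her rank within a price level, and undercutting exposes her to small market orders that she may prefer to miss. Expectations about later rounds could therefore sustain large pools of dissimilar sellers at one price. Proposition \ref{static} excludes this: an error in continuation values passes through one round without amplification, apart from $O(\sqrt h)$, so that discounting gives a contraction.

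Several ingredients are known. Tail expectation prices go back to Glosten \cite{Glosten}, and appear in \cite{Rosu} and in pay-as-bid auctions \cite{PW}. That bidding for priority sorts customers by waiting cost is classical for unobservable queues \cite{GH,Lui}. Efficient dynamic price posting by a continuum of firms is studied in \cite{DP}, and payoffs equal to marginal contributions in \cite{BV}. The idea that noise makes small players negligible is due to Green \cite{Green} and Fudenberg, Levine and Pesendorfer \cite{FLP}. Sugaya and Wolitzky \cite{SW} use commitment types to this effect in repeated games.

The rest of the paper runs as follows. In \S2 we solve the control problem and define the curve (\ref{intro}). In \S3 we study the static game of a single round. In \S4 we formulate the $N$-seller game and state the main theorem, which we prove in \S5. In \S6 we construct collusive equilibria, and in \S7 we compute the equilibrium density and compare it with that of \cite{MWZ}.

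\section{Preliminaries}

We fix a discount factor $\beta\in(0,1)$ and put $L:=1/(1-\beta)$. We also fix a probability measure $\lambda$ on $(0,1]$, the law of the waiting costs, and put $\Lambda(s):=\lambda((s,1])$. For a finite measure $\mu$ on $[0,1]$ we write $|\mu|$ for its mass and call $Y(s):=\mu((s,1])$ its \emph{tail}. The norm of $L^1([0,1],ds)$ is denoted by $\|\cdot\|$.

The normalized market order sizes $Z,Z_0,Z_1,\dots$ are i.i.d.\ with values in $(0,\infty]$. The value $\infty$ stands for an order that sweeps the book. We write $\bF(z):=\PP\{Z>z\}$. The following is our \emph{standing assumption}.

\begin{assum}\label{A}
$\bF(z)>0$ for all $z<\infty$, and on $(0,\infty)$ the law of $Z$ has a non-increasing density $f$, bounded by a constant $f_0$.
\end{assum}

\subsection{Reflected liquidity processes}

For $s\in[0,1]$ and $y\ge0$, consider the reflected random walk
\[
Q^{s,y}_0=(y-Z_0)^+,\qquad Q^{s,y}_{t+1}=\big(Q^{s,y}_t+\Lambda(s)-Z_{t+1}\big)^+ .
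\]
Let $\sigma^{s,y}:=\inf\{t\ge0:Q^{s,y}_t=0\}$, and define
\begin{equation}\label{tau}
\tau_s(y):=\E\sum_{0\le t<\sigma^{s,y}}\beta^t,\qquad \psi_s(y):=1+\beta\,\tau_s\big(y+\Lambda(s)\big).
\end{equation}

\begin{lem}\label{lip}
The function $\psi_s$ is non-decreasing with values in $[1,L]$, and
\begin{equation}\label{renew}
\tau_s(y)=\E[\psi_s(y-Z);\,Z<y].
\end{equation}
For each $\alpha\ge0$, the map $y\mapsto\E[\psi_s(y-Z);\,\alpha<Z<y]$ is $Lf_0$-Lipschitz.
\end{lem}

\begin{proof}
The time $\sigma^{s,y}$ is non-decreasing in $y$, and $1+\beta L=L$. This gives the first claim, and conditioning on $Z_0$ gives (\ref{renew}). For $c\in(0,L)$ let $x_c:=\inf\{x>0:\psi_s(x)>c\}\in[0,\infty]$. The last map equals $\int_0^L\PP\{\alpha<Z<y-x_c\}\,dc$, and each integrand is $f_0$-Lipschitz in $y$.
\end{proof}

\subsection{A mean-field control problem}

A representative seller holds an inventory $\mu_t$, a finite measure on waiting costs. After seeing $Z_t$ she sells a mass $Z_t\wedge|\mu_t|$ of her choice and keeps the rest, $\nu_t\le\mu_t$. Then $\mu_{t+1}=\nu_t+\lambda$. Her value function is
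\[
V(\mu):=\inf\ \E\sum_{t\ge0}\beta^t\int\theta\,\nu_t(d\theta),\qquad \mu_0=\mu,
\]
the infimum being over non-anticipating choices. The solution is a form of the classical priority rule \cite{CS}.

\begin{prop}
It is optimal to sell the shares with the highest waiting costs first. If $\mu$ has tail $Y$, then
\begin{equation}\label{u}
u(\theta,\mu):=\lim_{x\downarrow0}\frac{V(\mu+x\delta_\theta)-V(\mu)}{x}=\int_0^\theta\tau_s(Y(s))\,ds .
\end{equation}
\end{prop}

\begin{proof}
By induction, every policy satisfies $\nu_t((s,1])\ge Q_t^{s,Y(s)}$, with equality for all $s$ and $t$ under the stated rule. Hence this rule is optimal, and $V(\mu)=\int_0^1\E\sum_t\beta^tQ_t^{s,Y(s)}ds$. The map $y\mapsto Q^{s,y}_t$ is Lipschitz, with derivative $\one_{\{t<\sigma^{s,y}\}}$ almost everywhere. Thus
\[
V(\mu)=V(0)+\int_0^1\!\!\int_0^{Y(s)}\tau_s(y)\,dy\,ds .
\]
Since $\tau_s$ is bounded by $L$ and continuous by Lemma \ref{lip}, (\ref{u}) follows.
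\end{proof}

We denote by $\mu^*_t$ the state under this rule, started from $\lambda$. Its tail satisfies
\begin{equation}\label{Ystar}
Y^*_0=\Lambda,\qquad Y^*_{t+1}=(Y^*_t-Z_t)^++\Lambda .
\end{equation}

\begin{defn}
For $\mu$ with tail $Y$, let
\[
H(\theta,z):=\int_0^\theta\one_{\{z<Y(s)\}}\psi_s(Y(s)-z)\,ds,\qquad \gamma(z):=H(1,z).
\]
The \emph{competitive book} is $D(\mu;\alpha):=\E[\gamma(Z)\mid Z>\alpha]$, $\alpha\ge0$.
\end{defn}

The function $\gamma$ is the shadow price of demand. Indeed, let $\vartheta$ be the highest waiting cost left after an order of size $z$ (zero if nothing is left), and let $\mu'$ be the next optimal state. Then $\gamma(z)=\vartheta+\beta u(\vartheta,\mu')$. Note that $H$ is non-decreasing in $\theta$, non-increasing in $z$, and zero for $z\ge|\mu|$. In particular $D(\mu;\cdot)$ is non-increasing. By Lemma \ref{lip},
\begin{equation}\label{uH}
u(\theta,\mu)=\E H(\theta,Z),\qquad D(\mu;0)=u(1,\mu),
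\end{equation}
and for measures $\mu,\mu'$ with tails $Y,Y'$,
\begin{equation}\label{Dlip}
\bF(\alpha)\,|D(\mu;\alpha)-D(\mu';\alpha)|\le Lf_0\|Y-Y'\| .
\end{equation}

\section{Price competition within one round (static case)}

Fix a tick size $h\in(0,1]$ and let $K:=\lceil L/h\rceil+1$. A share posted at \emph{level} $k\in\{0,\dots,K\}$ is offered at the discount $d_k:=kh$. Higher levels are executed first.

A \emph{book} is a finite measure $n$ on $[0,1]\times\{0,\dots,K\}$, which records the waiting costs and the levels of the shares. Let $\mu$ be its first marginal and $Y$ the tail of $\mu$. For $-1\le k\le K$ let $a_k$ be the mass at levels above $k$, so that level $k$ occupies the depths $I_k:=[a_k,a_{k-1})$. The discount at depth $\alpha$ is
\[
D^n(\alpha):=d_k\quad\text{for }\alpha\in I_k,\qquad D^n(\alpha):=0\quad\text{for }\alpha\ge|\mu| .
\]
An order of size $z\in[0,\infty]$ executes the following fraction of level $k$:
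\[
w_k(z)=w^n_k(z):=\begin{cases}0,&z<a_k,\\ (z-a_k)/|I_k|,&z\in I_k,\\ 1,&z\ge a_{k-1}.\end{cases}
\]
It leaves the inventory $\nu^{n,z}:=\sum_k(1-w_k(z))\,n(\cdot\times\{k\})$, whose tail we denote by $Y^z$. If the control problem gave the future costs, an unsold share would cost its owner
\begin{equation}\label{g}
g(\theta,z):=\theta+\beta u(\theta,\nu^{n,z}+\lambda)=\int_0^\theta\psi_s(Y^z(s))\,ds .
\end{equation}
This function is non-increasing in $z$, and its slope in $\theta$ lies in $[1,L]$. The true cost $G$ of an unsold share may differ from $g$, and need not be monotone in $z$.

\begin{prop}\label{static}
Let $G(\theta,z)$ be measurable, strictly increasing and $L$-Lipschitz in $\theta$, with $G(0,z)=0$. Put
\[
R(\theta,k):=\E\big[w_k(Z)d_k+(1-w_k(Z))G(\theta,Z)\big],\qquad v(\theta):=\min_kR(\theta,k).
\]
Assume that $n$ is concentrated on $\{(\theta,k):R(\theta,k)=v(\theta)\}$, and that $\sup_\theta|G(\theta,Z)-g(\theta,Z)|\le\rho$ a.s. Then, with $\rho':=\rho+(L+2)\sqrt h$,

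\smallskip
{\rm(i)} $\sup_\theta|v(\theta)-u(\theta,\mu)|\le\rho'$;

\smallskip
{\rm(ii)} $\int_0^\infty\bF(\alpha)\,|D^n(\alpha)-D(\mu;\alpha)|\,d\alpha\le5\rho'|\mu|$;

\smallskip
{\rm(iii)} $\E\|Y^Z-(Y-Z)^+\|\le2\rho'|\mu|$.
\end{prop}

\begin{proof}
We omit the argument $Z$ inside expectations, and write
\[
\pi_k:=\E w_k>0,\qquad \av{\varphi}_k:=\E[w_k\varphi]/\pi_k,\qquad \ell_k:=\E[1-w_k;\,Z\in I_k].
\]
Let $k<K$. Since $f$ is non-increasing, and $w_{k+1}=1$ on $I_k$, we have
\begin{equation}\label{ell}
\E[w_k;\,Z\in I_k]\le\ell_k\le\pi_{k+1}-\pi_k .
\end{equation}
Moreover $w_k=w_kw_{k+1}$, and $w_k$ is non-decreasing in $z$. Chebyshev's covariance inequality under the measure $w_{k+1}d\PP/\pi_{k+1}$ therefore gives, for bounded non-increasing $\varphi$,
\begin{equation}\label{cheb}
\av{\varphi}_k\le\av{\varphi}_{k+1},\qquad\text{equivalently}\qquad (\pi_{k+1}-\pi_k)\av{\varphi}_k\le\E[(w_{k+1}-w_k)\varphi].
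\end{equation}

{\it Step 1: Sorting.} For $k<m$,
\begin{equation}\label{diff}
R(\theta,m)-R(\theta,k)=\pi_md_m-\pi_kd_k-\E[(w_m-w_k)G(\theta)] .
\end{equation}
This is strictly decreasing in $\theta$ if $\pi_m>\pi_k$, and is a positive constant otherwise. Call a level \emph{active} if it is optimal for some $\theta\in[0,1]$. By (\ref{diff}), an active level $k$ is optimal exactly on an interval $[s_k,s_k']$. These intervals are ordered like the levels and cover $[0,1]$, so $s_k'=s_m$ for consecutive active levels $k<m$. Inactive levels carry no mass, and the shares at an active level $k$ have waiting costs in $[s_k,s_k']$. Level $0$ is active, with $s_0=0$. Level $K$ is inactive, because $G\le L\le d_{K-1}$ implies $R(\theta,K)-R(\theta,K-1)\ge h\pi_K$.

Since $Y^z\ge(Y-z)^+$, we have $g\ge H$ everywhere. For active $k$ we also have
\begin{align}
g(\theta,z)&=H(\theta,z)&&\text{if } \theta\le s_k,\ z<a_{k-1},\quad\text{or if }\theta\le s_k',\ z<a_k;\label{gH}\\
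\gamma(z)&\le g(s_k',z)&&\text{if } z\ge a_k.\label{gg}
\end{align}
Indeed, in both cases of (\ref{gH}) and for $s<\theta$, we have $Y(s)>z$ and every executed share has waiting cost above $s$. Hence $Y^z(s)=Y(s)-z$. For (\ref{gg}), note that $Y(s)\le a_k\le z$ when $s\ge s_k'$, so that $\gamma(z)=H(s_k',z)$.

The inequality $R(s_k',k)\le R(s_k',k+1)$ gives
\begin{equation}\label{up}
\E\big[(w_{k+1}-w_k)\big(g(s_k')-\rho-d_{k+1}\big)\big]\le h\pi_k .
\end{equation}
By (\ref{cheb}) and (\ref{ell}), it follows that
\begin{equation}\label{up2}
\ell_k\big(\av{g(s_k')}_k-\rho-d_{k+1}\big)\le h\pi_k ,
\end{equation}
this being trivial when the bracket is negative.

\smallskip
{\it Step 2: Discounts are not too large.} For active $k$ put $x_k:=d_k-\rho-\av{H(s_k)}_k$. We show by induction over the active levels that $x_k\le(L+s_k)\sqrt h$. We have $x_0\le0$. Let $k<m$ be consecutive active levels, and let $\Delta:=s_m-s_k$.

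Suppose $\Delta\le\sqrt h$. The function $w_m-w_k$ vanishes off $I_m\cup I_k$. By (\ref{gH}), $g(s_m)=H(s_m)$ on $I_m$, while on $I_k$
\[
g(s_m)\le g(s_k)+L\Delta=H(s_k)+L\Delta\le H(s_m)+L\Delta .
\]
Thus $R(s_m,m)\le R(s_m,k)$ yields $\pi_md_m-\pi_kd_k\le\E[(w_m-w_k)(H(s_m)+\rho+L\Delta)]$. Since $H(s_k)\le H(s_m)$, we obtain
\[
\pi_mx_m\le\pi_kx_k+(\pi_m-\pi_k)L\Delta,\qquad\text{and so}\qquad x_m\le\max\{x_k,L\sqrt h\}.
\]

Suppose $\Delta>\sqrt h$. The function $w_m-w_{k+1}$ vanishes off $I_m$, so $R(s_m,m)\le R(s_m,k+1)$ and (\ref{gH}) yield
\[
\pi_md_m\le\pi_{k+1}d_{k+1}+\E[(w_m-w_{k+1})(H(s_m)+\rho)].
\]
By (\ref{cheb}), $d_{k+1}\le h+x_k+\rho+\av{H(s_m)}_{k+1}$. Hence $\pi_mx_m\le\pi_{k+1}(x_k+h)$, and $x_m\le x_k^++\Delta\sqrt h$.

This completes the induction. Since $h\le\sqrt h$, every active $k$ satisfies
\begin{equation}\label{upper}
d_{k+1}\le\av{H(s_k)}_k+\rho' .
\end{equation}

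{\it Step 3: Discounts are not too small.} For active $m$ put $y_m:=\av{\gamma}_m-\rho-d_m$. We show by induction that $y_m\le(2+Ls_m')\sqrt h$.

If $\ell_m\ge\sqrt h\,\pi_m$, then (\ref{gg}) and (\ref{up2}) give $y_m\le h+\sqrt h\le2\sqrt h$.

Suppose $\ell_m<\sqrt h\,\pi_m$. If $m=0$, then $\gamma\le Ls_0'$ on $I_0$ and $\gamma=0$ beyond $I_0$. Hence $\pi_0y_0\le Ls_0'\ell_0$ by (\ref{ell}), as required. If $m>0$, let $k$ be the preceding active level, so that $s_k'=s_m$. By (\ref{gg}), $g(s_m)\ge\gamma$ on $I_k$, and $g(s_m)\ge\gamma-L(s_m'-s_m)$ on $I_m$. Thus $R(s_m,k)\le R(s_m,m)$ and (\ref{ell}) yield
\[
\pi_md_m-\pi_kd_k\ge\E[(w_m-w_k)(\gamma-\rho)]-L(s_m'-s_m)\ell_m .
\]
That is, $\pi_my_m\le\pi_ky_k+L(s_m'-s_k')\ell_m$, whence $y_m\le y_k^++L(s_m'-s_k')\sqrt h$.

This completes the induction. Together with (\ref{upper}) and $H\le\gamma$, it gives
\begin{equation}\label{two}
|d_k-\av{\gamma}_k|\le\rho'\qquad\text{for every active }k .
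\end{equation}

{\it Step 4: Proof of {\rm(i)}.} Let $k$ be optimal for $\theta$. By (\ref{two}), $g\ge H$, $\gamma\ge H$ and (\ref{uH}),
\[
v(\theta)\ge\E[w_k\gamma+(1-w_k)H(\theta)]-\rho'\ge u(\theta,\mu)-\rho' .
\]
For the converse we use level $k+1$. By (\ref{upper}) and (\ref{cheb}), $d_{k+1}\le\av{H(\theta)}_{k+1}+\rho'$. If $w_{k+1}(Z)<1$, then $Z<a_k$, and $G(\theta)\le H(\theta)+\rho$ by (\ref{gH}). Hence $v(\theta)\le R(\theta,k+1)\le\E H(\theta)+\rho'$.

\smallskip
{\it Step 5: Proof of {\rm(ii)}.} Let $|I_k|>0$, and put $\varphi:=g(s_k',\cdot)-\rho-d_{k+1}$. The left side of (\ref{up}) equals
\[
\E[(1-w_k)\varphi;\,Z\in I_k]+\E[w_{k+1}\varphi;\,Z\in I_{k+1}] .
\]
As $\varphi$ is non-increasing, the second term is non-negative whenever the first is positive. So the first term is always at most $h\pi_k$. Using $\bF(a_k)=\pi_k+\ell_k$, (\ref{gg}) and (\ref{two}), we get
\begin{align*}
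\bF(a_k)D(\mu;a_k)&=\pi_k\av{\gamma}_k+\E[(1-w_k)\gamma;\,Z\in I_k]\\
&\le\pi_k(d_k+\rho')+\ell_k(d_{k+1}+\rho)+h\pi_k\le\bF(a_k)(d_k+2\rho').
\end{align*}
Thus $d_k-D(\mu;\alpha)\ge-2\rho'$ on $I_k$. On the other hand, $w_k(z)=|I_k|^{-1}\int_{I_k}\one_{\{z>\alpha\}}d\alpha$, so
\[
\int_{I_k}\bF(\alpha)\big(d_k-D(\mu;\alpha)\big)d\alpha=|I_k|\,\pi_k\big(d_k-\av{\gamma}_k\big)\le\rho'|I_k| .
\]
Now use $|x|=x+2x^-$ and sum over $k$. Both curves vanish for $\alpha\ge|\mu|$, so (ii) follows.

\smallskip
{\it Step 6: Proof of {\rm(iii)}.} Let $z\in I_k$. By Step 1, $Y^z(s)=(Y(s)-z)^+$ unless $s\in[s_k,s_k')$. For such $s$ we have $(Y(s)-z)^+\le Y^z(s)\le(1-w_k(z))|I_k|$. Hence the left side of (iii) is at most $\sum_k|I_k|\,\ell_k(s_k'-s_k)$. Since $g(s_k')\ge H(s_k)+s_k'-s_k$, (\ref{upper}) gives
\[
\av{g(s_k')}_k-\rho-d_{k+1}\ge s_k'-s_k-\rho-\rho' .
\]
By (\ref{up2}), $\ell_k(s_k'-s_k)\le h+\rho+\rho'\le2\rho'$. This proves (iii).
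\end{proof}

\section{The dynamic game among $N$ sellers}

\subsection{Description of the market}

Seller $i\in\{1,\dots,N\}$ privately knows her waiting cost $\theta^i$ per share and per round. The $\theta^i$ are i.i.d.\ with law $\lambda$. Prices are quoted as discounts from a reference price $X_t$, say the mid price plus a fixed premium, at which outside supply is unlimited. Only the discounts enter the costs. Initial inventories are zero, and round $t=0,1,\dots$ proceeds as follows.

\smallskip
(i) Each seller $i$ receives one share, labelled $(i,t)$. The sellers then simultaneously assign a level in $\{0,\dots,K\}$ to each share that they hold.

(ii) A market buy order of size $M_t:=\lfloor NZ_t\rfloor$ is executed against the highest levels first. Within a level, shares are served in a fresh uniformly random order. Demand in excess of the whole book goes to the outside supply.

(iii) Each seller $i$ bears the discount on every share she sells, and pays $\theta^i$ for every share she keeps.

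(iv) The size $M_t$, and the label, level and fate of every share, are made public.

\smallskip
Let $\cH_t$ be generated by the public history before round $t$. There are countably many such histories.

Independently of everything else, each seller is \emph{erratic} with probability $\eta_N\in[0,1)$, and \emph{strategic} otherwise. Only she knows which. In round $t$ an erratic seller posts share $(i,r)$, if she still holds it, at level $e^{i,r}_t$. The variables $e^{i,r}_t$, $r\le t$, are i.i.d.\ and uniform on $\{0,\dots,K\}$.

\subsection{Equilibria and the main theorem}

A \emph{plan} for a seller assigns levels to her shares after each public history. A \emph{strategy} is a joint law of her waiting cost and her plan, with first marginal $\lambda$. Sellers randomize independently. Let $J^i$ be the expected $\beta$-discounted total cost of seller $i$, given that she is strategic. A strategy profile is an \emph{$\varepsilon$-Nash equilibrium} if no seller can lower her $J^i$ by more than $\varepsilon$ by changing her strategy.

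A seller's cost in round $t$ is at most $(t+1)d_K$. Hence the rounds after $T$ contribute an amount that tends to zero as $T\to\infty$, uniformly in $N$ and in the strategies.

\begin{prop}
For every $N$ the game has a Nash equilibrium.
\end{prop}

\begin{proof}
We argue as in \cite{MW}. The plans of a seller form a countable product of finite sets, hence a compact metrizable space. Her strategies form a convex and weakly compact set. By dominated convergence, the expected cost is continuous in the waiting costs and the plans. So $J^i$ is jointly continuous in the strategies, and affine in each. By Glicksberg's theorem \cite{Glicksberg}, a game with finitely many players, compact convex strategy sets in locally convex spaces, and such costs has an equilibrium.
\end{proof}

Let $n^N_t$ be the book in round $t$, with mass $1/N$ at the waiting cost and level of each share. Let $Y^N_t$ be the tail of its first marginal. With $\mu^*_t$ and $Y^*_t$ as in (\ref{Ystar}), put
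\begin{equation}\label{err}
\cE^N_t:=\E\Big[\int_0^\infty\bF(\alpha)\,\big|D^{n^N_t}(\alpha)-D(\mu^*_t;\alpha)\big|\,d\alpha+\|Y^N_t-Y^*_t\|\Big].
\end{equation}
The first term weights the pricing error at each depth by the probability that the next order reaches that depth. Our main result is the following.

\begin{thm}\label{main}
Let Assumption \ref{A} hold, and fix $h\in(0,1]$. Suppose that
\[
\eta_N\to0,\qquad N\eta_N\to\infty,\qquad \varepsilon_N\to0 .
\]
Then, for every sequence of $\varepsilon_N$-Nash equilibria and every $t\ge0$,
\begin{equation}\label{bound}
\limsup_{N\to\infty}\cE^N_t\le L(L+2)(6+Lf_0)\,(t+1)^3\sqrt h .
\end{equation}
If moreover $\E Z>1$, the right side can be replaced by $C\sqrt h$, where $C$ depends only on $\beta$ and the law of $Z$.
\end{thm}

\begin{rem}
(i) The curve $D(\mu^*_t;\cdot)$ is an explicit function of the past order sizes. The second term in (\ref{err}) shows that every equilibrium also nearly reproduces the optimal inventory of the representative seller.

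(ii) The tick is fixed while $N\to\infty$. The theorem concerns depths of order $N$, since the very best quotes belong to erratic sellers. We do not claim that the power $\sqrt h$ is optimal.
\end{rem}

\section{Dynamic programming and the mean-field limit}

In this section we work under the hypotheses of Theorem \ref{main}, with a fixed sequence of $\varepsilon_N$-Nash equilibria. We take $N$ so large that $\eta_N>0$, so that every feasible public history has positive probability. Put
\[
W_{t,k}:=w_k^{n^N_t}(M_t/N),\qquad c^N_t(\theta,k):=W_{t,k}d_k+(1-W_{t,k})\theta .
\]
The variable $W_{t,k}$ is $\cH_{t+1}$-measurable. If level $k$ is occupied, it is the fraction of that level which is sold. The \emph{private data} $\xi^i$ of seller $i$ consist of $\theta^i$, her plan, her status, and all the $e^{i,r}_t$.

\begin{lem}\label{lln}
{\rm(i)} Let $\bar n^N_t:=\E[n^N_t|\cH_t]$. For measurable $\varphi$ with $|\varphi|\le1$,
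\[
\E\Big|\int\varphi\,d(n^N_t-\bar n^N_t)\Big|^2\le\frac{(t+1)^2}{N} .
\]
{\rm(ii)} Let $j$ range over the shares posted in round $t$. Let $k_j$ be the level of $j$, and $\chi_j$ the indicator that it is sold. Let $x_j\in[0,1]$ be determined by $\cH_t$, $Z_t$ and the private data. Then $\sum_jx_j(\chi_j-W_{t,k_j})$ has mean zero and second moment at most $\E\sum_jx_j$.
\end{lem}

\begin{proof}
Given the private data, the probability of a public history is a constant times a product over $i$ of indicators that $\xi^i$ is consistent with that history. Thus the $\xi^i$ are independent given $\cH_t$. Each seller holds at most $t+1$ shares, and (i) follows. Given $\cH_t$, $Z_t$ and the private data, the $\chi_j$ arise from sampling without replacement. They have means $W_{t,k_j}$ and non-positive covariances, which gives (ii).
\end{proof}

Next consider a fictitious owner of one share who sees the public history and has no influence on it. Her dynamic programming equation is
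\begin{equation}\label{DP}
\begin{aligned}
R^N_t(\theta,k)&=\E\big[c^N_t(\theta,k)+\beta(1-W_{t,k})v^N_{t+1}(\theta)\,\big|\,\cH_t\big],\\
v^N_t(\theta)&=\min_kR^N_t(\theta,k).
\end{aligned}
\end{equation}
By contraction it has a unique bounded adapted solution. Iterating from zero shows that $v^N_t(0)=0$, and that $v^N_t$ and $R^N_t(\cdot,k)$ are non-decreasing and $L$-Lipschitz. Let $b_t(\theta)$ be the least minimizer in (\ref{DP}). Then
\begin{equation}\label{iter}
\beta^r\,\E v^N_r(\theta)=\E\sum_{t\ge r}\beta^t\,c^N_t(\theta,b_t(\theta))\prod_{r\le j<t}\big(1-W_{j,b_j(\theta)}\big).
\end{equation}
The next lemma says that, on average, real sellers do as well as this price taker, although their deviations are observed. It is the only place where $N\eta_N\to\infty$ is needed.

\begin{lem}\label{dev}
$\displaystyle\limsup_{N\to\infty}\ \sum_{t\ge0}\beta^t\,\E\Big[\int c^N_t\,dn^N_t-\int v^N_t\,d\lambda\Big]\le0$.
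\end{lem}

\begin{proof}
By Lemma \ref{lln}(ii), $\sum_t\beta^t\E\int c^N_tdn^N_t$ is the expected average cost of all the sellers. It therefore equals $N^{-1}\sum_iJ^i+O(\eta_N)$.

Fix integers $T,m\ge1$. Let $\hat\theta:=\lceil m\theta\rceil/m$, and let $\hat\lambda$ be the image of $\lambda$ under this rounding. Consider the deviation in which seller $i$ posts all her shares at level $b_t(\hat\theta^i)$ in each round $t$. Let $\hat J^i_T$ be its expected discounted cost over the rounds $0,\dots,T$.

In the equilibrium play, consider the event
\[
A_i:=\big\{i\text{ is erratic, and } e^{i,r}_t=b_t(\hat\theta^i)\text{ for all } 0\le r\le t\le T\big\}.
\]
Whatever the past, the draws of round $t$ match $b_t(\hat\theta^i)$ with probability $(K+1)^{-(t+1)}$. Hence
\[
\PP(A_i)=p_N:=\eta_N(K+1)^{-(T+1)(T+2)/2},
\]
and given $A_i$, the joint law of $\theta^i$ and the public history through round $T$ is exactly their law under the deviation. If $\Gamma^i$ denotes the realized discounted cost of $i$ through round $T$, we conclude that
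\begin{equation}\label{mimic}
\frac1N\sum_i\hat J^i_T=\E\Big[\frac1{Np_N}\sum_i\one_{A_i}\Gamma^i\Big].
\end{equation}

Fix a grid point $\vartheta$ and a \emph{deterministic} sequence of levels $\mathbf k=(k_0,\dots,k_T)$. Let $S(\vartheta,\mathbf k)$ be the set of erratic sellers with $\hat\theta^i=\vartheta$ and $e^{i,r}_t=k_t$ for all $r\le t\le T$. Its size is binomial with mean $Np_N\hat\lambda(\{\vartheta\})$, and $Np_N\to\infty$. Let $q_t$ be the number of shares that this group posts in round $t$, divided by $Np_N$. By Lemma \ref{lln}(ii), its sales divided by $Np_N$ equal $W_{t,k_t}q_t+o(1)$ in $L^2$. By induction,
\[
q_t=\hat\lambda(\{\vartheta\})\sum_{r\le t}\ \prod_{r\le j<t}(1-W_{j,k_j})+o(1)\quad\text{in }L^2,\qquad t\le T .
\]
Since $\theta^i\le\vartheta$ in the group, its cost divided by $Np_N$ is at most $\sum_{t\le T}\beta^tq_tc^N_t(\vartheta,k_t)+o(1)$, again with an error in $L^2$.

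The number of pairs $(\vartheta,\mathbf k)$ is finite and independent of $N$. These estimates therefore remain valid when $\mathbf k$ is replaced by the random sequence $\mathbf b(\vartheta):=(b_t(\vartheta))_{t\le T}$. The sellers for whom $A_i$ occurs are precisely the members of the groups $S(\vartheta,\mathbf b(\vartheta))$. So (\ref{mimic}) and (\ref{iter}) give
\[
\frac1N\sum_i\hat J^i_T\le\sum_{r\ge0}\beta^r\,\E\int v^N_r\,d\hat\lambda+o(1)\le\sum_{r\ge0}\beta^r\,\E\int v^N_r\,d\lambda+\frac{L^2}m+o(1).
\]
Finally, the equilibrium property gives $J^i\le\hat J^i_T+\sum_{t>T}\beta^t(t+1)d_K+\varepsilon_N$. Let $N\to\infty$, and then $T,m\to\infty$.
\end{proof}

For each $t$, the triple $(n^N_t,R^N_t,Z_t)$ takes values in a compact set independent of $N$. Here we use weak convergence for books, uniform convergence for functions, and the topology of $[0,\infty]$. Thus every subsequence has a further subsequence along which $(n^N_t,R^N_t,Z_t)_{t\ge0}$ converges in law.

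\begin{prop}\label{limit}
Let $(n_t,R_t,Z_t)_{t\ge0}$ be such a limit. Let $\mu_t$ be the first marginal of $n_t$, let $v_t:=\min_kR_t(\cdot,k)$, and let $\cF_t$ be generated by $(n_j,R_j)_{j\le t}$ and $(Z_j)_{j<t}$. Then $Z_t$ is independent of $\cF_t$, and almost surely

\smallskip
{\rm(i)} $\mu_0=\lambda$ and $\mu_{t+1}=\nu^{n_t,Z_t}+\lambda$;

\smallskip
{\rm(ii)} $R_t(\theta,k)=\E\big[w^{n_t}_k(Z_t)d_k+(1-w^{n_t}_k(Z_t))(\theta+\beta v_{t+1}(\theta))\,\big|\,\cF_t\big]$;

\smallskip
{\rm(iii)} $n_t$ is concentrated on $\{(\theta,k):R_t(\theta,k)=v_t(\theta)\}$.
\end{prop}

\begin{proof}
Independence holds for each $N$ and passes to the limit. The map $(n,z)\mapsto w^n_k(z)$ is continuous unless $z=a_k=a_{k-1}$. At $(n_t,Z_t)$ this exception has probability zero, by independence and Assumption \ref{A}. Hence $W_{t,k}$ converges in law to $w^{n_t}_k(Z_t)$, jointly with the other variables. Part (i) now follows from Lemma \ref{lln}(ii) and the law of large numbers for the $\theta^i$.

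By Lemma \ref{lln}(i), replacing $(n^N_t,Z_t)$ by $(\bar n^N_t,M_t/N)$ does not change the joint limit. Multiply the first line of (\ref{DP}) by a bounded continuous function of $(\bar n^N_j,R^N_j)_{j\le t}$ and $(M_j/N)_{j<t}$, which is $\cH_t$-measurable. Taking expectations and passing to the limit proves (ii).

Put $c_t(\theta,k):=w^{n_t}_k(Z_t)d_k+(1-w^{n_t}_k(Z_t))\theta$. By (i) and (ii),
\[
\E\int R_t\,dn_t=\E\int c_t\,dn_t+\beta\,\E\int v_{t+1}\,d(\mu_{t+1}-\lambda).
\]
Sum with the weights $\beta^t$ and use $\mu_0=\lambda$. This gives
\[
\sum_t\beta^t\,\E\int(R_t-v_t)\,dn_t=\sum_t\beta^t\,\E\Big[\int c_t\,dn_t-\int v_t\,d\lambda\Big].
\]
The right side is non-positive by Lemma \ref{dev}. Since $R_t\ge v_t$, (iii) follows.
\end{proof}

The limit may still depend on the whole past and on randomness other than the order flow, as do the weak equilibria of \cite{Lacker}. Proposition \ref{static} controls both.

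\begin{proof}[Proof of Theorem \ref{main}]
The quantity inside the expectation in (\ref{err}) is a bounded continuous function of $(n^N_t,Z_0,\dots,Z_{t-1})$, by (\ref{Ystar}) and (\ref{Dlip}). It is thus enough to bound its expectation $\cE_t$ for any limit as in Proposition \ref{limit}. Put
\[
\bar\rho:=\sup_{t\ge0}\ \operatorname*{ess\,sup}\ \sup_\theta|v_t(\theta)-u(\theta,\mu_t)|\le L .
\]
Using a regular conditional law of $v_{t+1}$, define
\[
G_t(\theta,z):=\theta+\beta\,\E[v_{t+1}(\theta)\,|\,\cF_t,\ Z_t=z].
\]
This function vanishes at $\theta=0$, and is strictly increasing and $L$-Lipschitz in $\theta$. Let $g_t$ be the function (\ref{g}) for the book $n_t$. By Proposition \ref{limit}(i), $g_t(\theta,Z_t)=\theta+\beta u(\theta,\mu_{t+1})$. Therefore $\sup_\theta|G_t-g_t|(\theta,Z_t)\le\beta\bar\rho$ a.s.

Since $Z_t$ is independent of $\cF_t$, Fubini's theorem and Proposition \ref{limit}(ii),(iii) show that almost every realization of $(n_t,G_t)$ satisfies the hypotheses of Proposition \ref{static}, with $\rho=\beta\bar\rho$ and $v=v_t$. Part (i) of that proposition gives $\bar\rho\le\beta\bar\rho+(L+2)\sqrt h=\rho'$. Hence
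\[
\bar\rho\le\rho'\le L(L+2)\sqrt h .
\]

Let $Y_t$ be the tail of $\mu_t$. The measures $\mu_t$ and $\mu^*_t$ have the same mass $m_t\in[1,t+1]$, with $m_{t+1}=(m_t-Z_t)^++1$. Put $\Delta_t:=\|Y_{t+1}-\Lambda-(Y_t-Z_t)^+\|$. By Proposition \ref{static}(iii), $\E[\Delta_t|\cF_t]\le2\rho'm_t$. By (\ref{Ystar}),
\[
\|Y_{t+1}-Y^*_{t+1}\|\le\one_{\{Z_t<m_t\}}\|Y_t-Y^*_t\|+\Delta_t .
\]
Let $B_{j,t}:=\{Z_r<m_r\text{ for all }j<r<t\}$. Iterating the last inequality, and using Proposition \ref{static}(ii) and (\ref{Dlip}), we obtain
\begin{equation}\label{last}
\cE_t\le5\rho'\,\E m_t+(1+Lf_0)\sum_{j<t}\E[m_t\Delta_j\one_{B_{j,t}}].
\end{equation}
The sum is at most $\rho't(t+1)^2$, and (\ref{bound}) follows.

Suppose now that $\E Z>1$. Choose $c>0$ with $\E e^{2c(1-Z)}<1$. Then $\kappa:=\E e^{c(1-Z)}<1$. From $e^{2cm_{t+1}}\le e^{2c}+e^{2cm_t}e^{2c(1-Z_t)}$ we get $\sup_t\E e^{2cm_t}<\infty$. On $B_{j,t}$ we have $m_t\le m_j+1+\sum_{j<r<t}(1-Z_r)$. Since $x\le e^{cx}/c$, it follows that
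\[
\E[m_t\Delta_j\one_{B_{j,t}}]\le\frac{2\rho'}{c}\,\kappa^{t-j-1}\,\E\big[m_je^{c(m_j+1)}\big].
\]
So the right side of (\ref{last}) is at most a constant times $\rho'$, uniformly in $t$.
\end{proof}

\section{Collusion when erratic sellers are too few}

We now show that the condition $N\eta_N\to\infty$ cannot be replaced by any fixed lower bound on $N\eta_N$.

\begin{thm}\label{sharp}
Let $\beta=9/10$ and $M<\infty$. For every sufficiently small $h$ there are a law $\lambda$ and a law of $Z$ satisfying Assumption \ref{A} with $f_0=1$, with the following property. Whenever $N\eta_N\le M$ for all $N$, there are $\varepsilon_N$-Nash equilibria, with $\varepsilon_N\to0$, such that
\[
\liminf_{N\to\infty}\cE^N_1\ge e^{-M}/9 .
\]
In particular, (\ref{bound}) fails for these equilibria when $h$ is small enough.
\end{thm}

\begin{proof}
{\it The market.} Let $m:=\lfloor1/(2h)\rfloor$. Define $y_0:=1$, and $y_1,\dots,y_{m+1}$ by
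\[
\tfrac12(y_{k-1}+y_k)=z_k:=1/(1-d_k).
\]
Then $y_1-y_0=2(z_1-z_0)$, and $(y_{k+1}-y_k)+(y_k-y_{k-1})=2(z_{k+1}-z_k)$. Since $(z_k)$ is increasing and strictly convex, induction gives $0<y_k-y_{k-1}\le2(z_k-z_{k-1})$. In particular $z_m<y_m<z_{m+1}$. So $p:=1-1/y_m$ tends to $1/2$ as $h\to0$. We take $h$ so small that $p\in[1/3,2/3]$ and $4Mh\le1$.

Let $Z$ be uniform on $(0,1)$ with probability $p$, and $Z=\infty$ otherwise. Let $\lambda=\delta_\theta$ with $\theta:=1-\beta p$. Define $1=a_0>a_1>\dots>a_m=0$ by $\bF(a_k)=(1-p)y_k$.

\smallskip
{\it The strategies.} Round $t\ge1$ is a \emph{truce} if $Z_{t-1}=\infty$ and no quote has yet departed from the rule now being described. In a truce each seller holds one share, and posts it at level $0$. Every other round is a \emph{war}. In a war the shares are numbered $j=0,1,\dots$ in the order of their labels. Share $j$ is posted at level $k\in\{1,\dots,m\}$ if $a_k\le j/N<a_{k-1}$, and at level $0$ if $j\ge N$.

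\smallskip
{\it Incentives.} If a seller posts $q_t$ shares in round $t$, her waiting cost in that round is $(1-\beta p)(q_{t+1}-1)$. Summing over $t$ and using $q_0=1$, we can write her total discounted cost as
\[
pL-\sum_t\beta^t\sum_j\big[\chi_j(1-d_{k_j})-(1-p)\big],
\]
where $j$ runs over her shares in round $t$. We call the bracket the \emph{gain} of share $j$.

In a fixed round, the number of shares held by the erratic sellers and by one deviating seller is bounded in expectation. So, given the book, the probabilities of execution take the values below, up to errors that vanish in $L^1$ uniformly over the deviations. These errors, summed with discounting, will make up $\varepsilon_N$.

In a war, a level $k\le m$ is executed with probability $(1-p)z_k$, and its expected gain is zero. A level $k>m$ has negative gain, because $1-d_k\le1/z_{m+1}<1-p$. In a truce, level $0$ is executed with probability $1-p/2$ and has expected gain $p/2$. No level has gain above $p$.

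Compare any deviation with the rule, from the first round in which they differ. After that round the deviator meets only wars, and gains nothing. Under the rule, expected gains are always non-negative. Thus a first departure in a war brings no advantage.

A first departure in a truce brings an immediate advantage of at most $p/2$. At that time nobody else has departed from the rule, whereas an erratic seller obeys it in round $0$ only with probability $1/(K+1)$. By Bayes' formula, the conditional probability that an erratic seller is present is at most
\[
\frac{N\eta_N}{(1-\eta_N)(K+1)}\le2Mh\le\frac12
\]
for large $N$. If none is present and the rule is followed, each later round is a truce with probability $1-p$. The deviator therefore gives up at least $\frac12\cdot\frac{\beta}{1-\beta}(1-p)\frac p2\ge\frac{3p}4$. Hence the profile is an $\varepsilon_N$-Nash equilibrium with $\varepsilon_N\to0$.

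\smallskip
{\it The book.} With probability $(1-p)(1-\eta_N)^N$, nobody is erratic and $Z_0=\infty$. On this event $D^{n^N_1}\equiv0$ and $\mu^*_1=\lambda$. For $s<\theta$ and $y\ge1$, the walk $Q^{s,y}$ first vanishes at the first sweep. So $\tau_s(y)=p/(1-\beta p)$ and $\psi_s\equiv1/\theta$. Thus $\gamma(z)=\one_{\{z<1\}}$ and $\int_0^\infty\bF(\alpha)D(\lambda;\alpha)\,d\alpha=p/2$. It follows that $\liminf_N\cE^N_1\ge p(1-p)e^{-M}/2\ge e^{-M}/9$.
\end{proof}

\section{Concluding remarks on the equilibrium density}

Let us return to the question of \cite{MN,MWZ}. Let $\mu$ be carried by $(0,1]$, and let the reference price be $x$. In the competitive book the price at depth $\alpha$ is $x-D(\mu;\alpha)$. By (\ref{uH}), the frontier is $x-u(1,\mu)$, where $u$ is the derivative (\ref{u}) of the value function. Differentiating the tail expectation gives $-\partial_\alpha D=(f/\bF)(\gamma-D)$ almost everywhere. So if $f>0$, the density of the book at the price $x-D(\mu;\alpha)$ is
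\[
\frac{\bF(\alpha)}{f(\alpha)\,\big(\gamma(\alpha)-D(\mu;\alpha)\big)},\qquad\text{for a.e. }\alpha<|\mu| .
\]

If $Z$ is exponential with rate $c$, everything is elementary. Let $r_s$ be the unique root in $(0,c)$ of $1-r/c=\beta e^{-r\Lambda(s)}$. Substitution shows that $\tau_s(y)=L(1-e^{-r_sy})$ solves (\ref{renew}), with $\psi_s$ as in (\ref{tau}). By contraction this is the only bounded solution. The lack of memory of $Z$ then gives
\[
D(\mu;\alpha)=L\int_0^1\Big(1-e^{-r_s(Y(s)-\alpha)^+}\Big)ds .
\]

Suppose further that all sellers have the same waiting cost $\theta$, and that the total liquidity is $q$. Then the frontier is
\[
U(x,q)=x-\theta L\,(1-e^{-r_0q}).
\]
This function is Lipschitz, increasing in $x$, and strictly decreasing and strictly convex in $q$. These are the shape properties postulated in \cite{MWZ}, and in \cite{MN} the convexity also comes from an assumption. The book, however, differs from theirs. In \cite{MWZ}, $U(x,q-\alpha)$ is taken to be the \emph{average} price of the first $\alpha$ shares. In the present game it is the \emph{marginal} price at depth $\alpha$. The density at the frontier is therefore $1/|\partial_qU|$, twice the value given by the formula of \cite{MWZ}.

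Finally, the contraction relies on (\ref{gH}): the cost of a patient share does not depend on how executions are distributed among the less patient ones. This need not hold with nonlinear waiting costs or with price-sensitive demand. Those cases, as well as time priority across rounds, are not covered here.

\begin{thebibliography}{99}

\bibitem{BV} Bergemann, D. and V\"alim\"aki, J., \textit{The dynamic pivot mechanism}. Econometrica {\bf 78} (2010), 771--789.

\bibitem{BMR} Biais, B., Martimort, D. and Rochet, J.-C., \textit{Competing mechanisms in a common value environment}. Econometrica {\bf 68} (2000), 799--837.

\bibitem{BF} Bressan, A. and Facchi, G., \textit{A bidding game in a continuum limit order book}. SIAM J. Control Optim. {\bf 51} (2013), 3459--3485.

\bibitem{CS} Cox, D. R. and Smith, W. L., \textit{Queues}. Methuen (1961).

\bibitem{DP} Deneckere, R. and Peck, J., \textit{Dynamic competition with random demand and costless search: a theory of price posting}. Econometrica {\bf 80} (2012), 1185--1247.

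\bibitem{FKK} Foucault, T., Kadan, O. and Kandel, E., \textit{Limit order book as a market for liquidity}. Rev. Financ. Stud. {\bf 18} (2005), 1171--1217.

\bibitem{FLP} Fudenberg, D., Levine, D. K. and Pesendorfer, W., \textit{When are nonanonymous players negligible?} J. Econom. Theory {\bf 79} (1998), 46--71.

\bibitem{GN} Gayduk, R. and Nadtochiy, S., \textit{Liquidity effects of trading frequency}. Math. Finance {\bf 28} (2018), 839--876.

\bibitem{GH} Glazer, A. and Hassin, R., \textit{Stable priority purchasing in queues}. Oper. Res. Lett. {\bf 4} (1986), 285--288.

\bibitem{Glicksberg} Glicksberg, I. L., \textit{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}. Proc. Amer. Math. Soc. {\bf 3} (1952), 170--174.

\bibitem{Glosten} Glosten, L. R., \textit{Is the electronic open limit order book inevitable?} J. Finance {\bf 49} (1994), 1127--1161.

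\bibitem{Green} Green, E. J., \textit{Noncooperative price taking in large dynamic markets}. J. Econom. Theory {\bf 22} (1980), 155--182.

\bibitem{4L} Lachapelle, A., Lasry, J.-M., Lehalle, C.-A. and Lions, P.-L., \textit{Efficiency of the price formation process in presence of high frequency participants: a mean field game analysis}. Math. Financ. Econ. {\bf 10} (2016), 223--262.

\bibitem{Lacker} Lacker, D., \textit{On the convergence of closed-loop Nash equilibria to the mean field game limit}. Ann. Appl. Probab. {\bf 30} (2020), 1693--1761.

\bibitem{LL} Lacker, D. and Le Flem, L., \textit{Closed-loop convergence for mean field games with common noise}. Ann. Appl. Probab. {\bf 33} (2023), 2681--2733.

\bibitem{LF} Liu, H. and Firoozi, D., \textit{Mean field games of optimal trading with an SPDE model of the limit order book}. arXiv:2610.38988 (2026).

\bibitem{Lui} Lui, F. T., \textit{An equilibrium queuing model of bribery}. J. Polit. Econ. {\bf 93} (1985), 760--781.

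\bibitem{MN} Ma, J. and Noh, E., \textit{Equilibrium model of limit order books: a mean-field game view}. arXiv:2002.12857 (2020).

\bibitem{MWZ} Ma, J., Wang, X. and Zhang, J., \textit{Dynamic equilibrium limit order book model and optimal execution problem}. Math. Control Relat. Fields {\bf 5} (2015), 557--583.

\bibitem{MW} Milgrom, P. R. and Weber, R. J., \textit{Distributional strategies for games with incomplete information}. Math. Oper. Res. {\bf 10} (1985), 619--632.

\bibitem{PW} Pycia, M. and Woodward, K., \textit{A case for pay-as-bid auctions}. Working paper (2023).

\bibitem{Rosu} Ro\c su, I., \textit{A dynamic model of the limit order book}. Rev. Financ. Stud. {\bf 22} (2009), 4601--4641.

\bibitem{SW} Sugaya, T. and Wolitzky, A., \textit{A few bad apples spoil the barrel: an anti-folk theorem for anonymous repeated games with incomplete information}. Amer. Econ. Rev. {\bf 110} (2020), 3817--3835.

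\end{thebibliography}
\end{document}
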